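\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\square$\end{trivlist}}

\newcommand{\Tm}{T_{\mathit{mix}}}
\newcommand{\Tr}{T_{\mathit{rel}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\bm}{\mathbf m}
\newcommand{\sC}{\mathsf C}
\newcommand{\sS}{\mathsf S}
\newcommand{\sT}{\mathsf T}

\title{Parallel Updates Can Slow Down Glauber Dynamics With Heterogeneous Fugacities Exponentially}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Parallel Glauber dynamics for the hard-core model updates a random independent set of vertices in each time
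slot, and is meant to mix sooner than single-site Glauber dynamics. In this paper we show that it can do the
opposite, however the update sets are chosen. We construct $n$-vertex graphs with heterogeneous fugacities on
which every parallel dynamics that updates each vertex at least twice as often as the single-site dynamics
needs $2^{\Omega(n)}$ times as many slots to mix. On other graphs, every such dynamics is $2^{\Omega(n)}$
times faster. We also prove matching upper bounds that hold for all fugacities. In particular, polynomial
mixing of either dynamics implies polynomial mixing of the other.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a graph on $n\geq2$ vertices, and let $\Omega$ be the family of its independent sets, which
we call \emph{configurations}. Given a \emph{fugacity} $\lambda_v>0$ at each vertex, the \emph{hard-core
model} is the distribution
\begin{equation}\label{eq:pi}
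\pi(\sigma)=\frac1Z\prod_{v\in\sigma}\lambda_v,\qquad \sigma\in\Omega,
\end{equation}
where $Z$ is the normalizing constant. \emph{Single-site Glauber dynamics} samples from $\pi$ by resampling
one uniformly chosen vertex per time slot. \emph{Parallel Glauber dynamics}, proposed in \cite{NS} for
scheduling in wireless networks, resamples all the vertices of a random independent set. We call the law of
this set the \emph{scheduler}.

Leconte, Ni and Srikant \cite{LNS} expected parallel updates to reduce the mixing time. They confirmed this
for small heterogeneous fugacities, where on bounded-degree graphs the mixing time drops from order $n\log n$
to $O(\log n)$. Similar gains have since been proved under Dobrushin's condition \cite{FSY} and under spectral
independence \cite{BCC}. Lee \cite{Lee} showed that resampling $k$ uniformly chosen coordinates speeds up
convergence in $\chi^2$-divergence by a factor of order $k$. For monotone systems started from an extremal
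state, extra updates never hurt \cite{PW}.

The negative results that we know of are much smaller than exponential. Holroyd \cite{Hol} gave examples in
which one extra update increases the distance from equilibrium. Deterministic scans can be slower than random
updates by polynomial factors \cite{RR,HDMR,GKZ}; Gaitonde and Mossel \cite{GM} bound the loss by a polynomial
times $\log(1/\min_\sigma\pi(\sigma))$. For random walks on bounded-degree graphs, a bounded change of the
edge weights can multiply the mixing time by the logarithm of the number of states \cite{DP,HP}, which in our
setting would be a factor $O(n)$. We therefore ask:\\
(1) \emph{Is there always some way of updating in parallel that is no slower than updating one vertex at a
time?}\\
(2) \emph{When the fugacities are unrestricted, how far apart can the two mixing times be?}

The answer to the first question is no. There are $32$-colorable graphs and fugacities for which \emph{every}
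scheduler that updates each vertex with probability at least $2/n$ is slower than the single-site dynamics by
a factor $2^{n/200}$. Here a parallel slot counts as one step, however many vertices it updates. The answer
to the second question is $2^{\Theta(n)}$, in both directions. Moreover, if $T$ is the smaller of the two
mixing times, their ratio is $O(n^3\log(nT))$, and our examples attain this bound up to a polynomial in $n$.
The mixing times in the examples are doubly exponential in $n$, and the last bound shows that they have to be.

Our construction uses several known ideas. Steering a chain through many traps by changing its hitting
probabilities is the method of Ding and Peres \cite{DP} and Hermon and Peres \cite{HP}. Guo, Kara and Zhang
\cite{GKZ} observed that parallel updates do not speed up the passage between the two sides of a complete
bipartite graph. Exponentially long sequences of local moves are familiar in combinatorial reconfiguration
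\cite{KMM}, and the reduction of a low-temperature chain to a chain on its wells is standard in metastability
\cite{OV}.

Section~\ref{sec:dyn} defines the dynamics and Section~\ref{sec:prelim} collects the facts on Markov chains
that we need. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:counter} gives the
construction and derives the separations, and Section~\ref{sec:concl} concludes. One combinatorial lemma is
proved in the Appendix.

\section{Schedulers for Parallel Glauber Dynamics}\label{sec:dyn}

A scheduler is a probability distribution $q=(q_{\bm})$ on the independent sets of $G$. Put
$p_v=\lambda_v/(1+\lambda_v)$.\\

\noindent\hrulefill\\
\textbf{Glauber Dynamics With Scheduler $q$ (One Time Slot)}

\noindent\hrulefill
\begin{itemize}
\item[1.] Draw an update set $\bm$ from $q$, independently of the past.
\item[2.] Independently for each $v\in\bm$ with no occupied neighbor, make $v$ occupied with probability
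$p_v$ and vacant otherwise.
\item[3.] Leave all other vertices as they are.
\end{itemize}
\noindent\hrulefill

\begin{definition}
Let $q_v=\sum_{\bm\ni v}q_{\bm}$. The scheduler is \emph{$k$-parallel} if $q_v\geq k/n$ for all $v\in V$.
\end{definition}

The single-site dynamics has the scheduler $q^\circ$ that is uniform on singletons. It is $1$-parallel, and
\emph{all schedulers in this paper are assumed to be $1$-parallel}. The transition matrix $P$ is then
irreducible and reversible with respect to $\pi$, and
\begin{equation}\label{eq:union}
P(\sigma,\eta)>0\quad\Longrightarrow\quad\sigma\cup\eta\in\Omega;
\end{equation}
see \cite{NS} or \cite[Lemma 2 and Theorem 1]{LNS}.

Let $\Pi_v$ be conditional expectation given the states of the vertices other than $v$. These are orthogonal
projections in $L^2(\pi)$, they commute for non-adjacent vertices, and
$P=\sum_{\bm}q_{\bm}\prod_{v\in\bm}\Pi_v$. In particular $P$ is positive semidefinite. Write
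$\cE(g)=\langle g,(I-P)g\rangle_\pi$ and
$$\cE_v(g)=\langle g,(I-\Pi_v)g\rangle_\pi=\sum_{\sigma\not\ni v:\ \sigma\cup\{v\}\in\Omega}\pi(\sigma)p_v
\big(g(\sigma\cup\{v\})-g(\sigma)\big)^2 .$$

\begin{lemma}\label{lem:dir}
For every $g$, we have $\frac1n\max_v\cE_v(g)\leq\cE(g)\leq\sum_v\cE_v(g)$.
\end{lemma}
\begin{proof}
For $v\in\bm$, commutativity gives
$I-\Pi_v\preceq I-\prod_{w\in\bm}\Pi_w\preceq\sum_{w\in\bm}(I-\Pi_w)$. Average over $\bm$ and use
$1/n\leq q_v\leq1$.
\end{proof}

\section{Mixing, Relaxation and Hitting Times}\label{sec:prelim}

\begin{definition}
The \emph{mixing time} and the \emph{relaxation time} are
$$\Tm(q)=\min\Big\{t:\max_\sigma\|P^t(\sigma,\cdot)-\pi\|_{var}\leq\tfrac14\Big\},\qquad
\Tr(q)=\max_{g\ \mathrm{nonconstant}}\frac{\mathrm{Var}_\pi(g)}{\cE(g)},$$
where $\|\mu-\nu\|_{var}=\frac12\sum_\sigma|\mu(\sigma)-\nu(\sigma)|$.
\end{definition}

For a nonempty $\cA\subseteq\Omega$, let $\tau_{\cA}$ be its hitting time, and let $\cG_{\cA}(\sigma,\eta)$ be
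the expected number of visits to $\eta$ before $\tau_{\cA}$, starting from $\sigma$. The \emph{effective
resistance} is
$$R(\sigma,\cA)=\max\{g(\sigma)^2:\ g=0\mbox{ on }\cA,\ \cE(g)\leq1\}.$$
The following facts are standard for irreducible reversible chains with nonnegative spectrum (e.g.,
\cite{LP}):
\begin{align}
&1\leq\Tr\leq3\Tm,\qquad \|P^t(\sigma,\cdot)-\pi\|_{var}\leq\tfrac12\pi(\sigma)^{-1/2}e^{-t/\Tr},
\label{eq:spec}\\
&\cG_{\cA}(\sigma,\sigma)=\pi(\sigma)R(\sigma,\cA),\qquad
\mathbb E_\pi\tau_y=\sum_{t\geq0}\Big(\frac{P^t(y,y)}{\pi(y)}-1\Big).\label{eq:green}
\end{align}
We record two well-known consequences.

\begin{lemma}\label{lem:hit}
(a) $\cG_{\cA}(\sigma,\eta)\leq\pi(\eta)\min\{R(\sigma,\cA),R(\eta,\cA)\}$.\\
(b) $\Tm\leq17\max_\sigma\mathbb E_\sigma\tau_y$ for every $y\in\Omega$.
\end{lemma}
\begin{proof}
Part (a) follows from (\ref{eq:green}), the inequality $\cG_{\cA}(\sigma,\eta)\leq\cG_{\cA}(\eta,\eta)$, and
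the symmetry of $\cG_{\cA}(\sigma,\eta)/\pi(\eta)$.

For (b), let $h=\max_\sigma\mathbb E_\sigma\tau_y\geq1$. The terms of the series in (\ref{eq:green}) are
nonnegative and nonincreasing, so
$$4\|P^t(y,\cdot)-\pi\|_{var}^2\leq\frac{P^{2t}(y,y)}{\pi(y)}-1\leq\frac h{2t}.$$
Thus the chain started at $y$ is within $1/8$ of $\pi$ for $t\geq8h$. From any start, $\tau_y>8h$ has
probability at most $1/8$. Hence $\Tm\leq\lceil16h\rceil$.
\end{proof}

\section{Upper Bounds on the Effect of Parallel Updates}\label{sec:upper}

The bound on $\Tm$ given by (\ref{eq:spec}) depends on the fugacities through $\pi(\sigma)$. For the hard-core
model this dependence can be removed.

\begin{theorem}\label{thm:upper}
For every graph, all fugacities and every scheduler,
$$\Tm=O\big(\Tr\cdot\min\{2^n,\ n^2\log(n\Tr)\}\big).$$
\end{theorem}
\begin{proof}
Write $r=\Tr$, and let $y$ maximize $\pi$. If $g(y)=0$, then
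$\mathrm{Var}_\pi(g)\geq\frac12\pi(\eta)g(\eta)^2$ for each $\eta$, so $\pi(\eta)R(\eta,y)\leq2r$.
Lemma~\ref{lem:hit} now gives $\mathbb E_\sigma\tau_y\leq2r|\Omega|$ and $\Tm\leq34\cdot2^nr$.

For the second bound, let $\Lambda=(10nr)^6$ and $t_0=\lceil4nr\ln(2\Lambda)\rceil$. Call $v$
\emph{misplaced} if $\lambda_v>\Lambda$ and $v$ is vacant, or if $\lambda_v<1/\Lambda$ and $v$ is occupied. In
each slot, the probability that some vertex becomes misplaced is at most $n/\Lambda$.

Each $v$ is misplaced with stationary probability at most $r/\Lambda$. Indeed, let $\pi_v$ be its occupation
probability. If $\lambda_v<1/\Lambda$, use $\pi_v\leq\lambda_v$. If $\lambda_v>\Lambda$, the definition of $r$
applied to the indicator that $v$ is occupied gives
$$\pi_v(1-\pi_v)\leq r\,\pi_vq_v(1-p_v)\leq r\pi_v/\Lambda.$$
Let $\cB_S$ be the set of configurations whose set of misplaced vertices is $S$. Then
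$\pi(\cB_\emptyset)\geq1/2$. Two members of $\cB_S$ differ only at vertices with fugacity in
$[1/\Lambda,\Lambda]$, so
\begin{equation}\label{eq:BS}
\pi(\cB_S)\leq(2\Lambda)^n\pi(\sigma)\qquad\mbox{for all }\sigma\in\cB_S.
\end{equation}

Suppose $S\neq\emptyset$. A function $g$ supported on $\cB_S$ has $\mathrm{Var}_\pi(g)\geq\frac12\|g\|_\pi^2$,
so the restriction of $P$ to $\cB_S$ has norm at most $1-1/(2r)$. By Cauchy--Schwarz and (\ref{eq:BS}), the
chain started at $\sigma\in\cB_S$ stays there for $t_0$ slots with probability at most
$$\sqrt{\pi(\cB_S)/\pi(\sigma)}\;e^{-t_0/(2r)}\leq1/\Lambda.$$
When it leaves, $S$ shrinks unless a new vertex has become misplaced. Hence the chain reaches $\cB_\emptyset$
within $nt_0$ slots, except with probability at most $(n+n^2t_0)/\Lambda\leq1/8$. By (\ref{eq:spec}) and
(\ref{eq:BS}), a chain started in $\cB_\emptyset$ is within $1/8$ of $\pi$ from time $t_0$ on. Therefore
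$\Tm\leq(n+1)t_0$.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $T$ and $T'$ be $\Tm(q^\circ)$ and $\Tm(q)$, in either order. For all fugacities,
$$T'/T=O\big(\min\{n2^n,\ n^3\log(nT)\}\big).$$
In particular, if one of the two mixing times is polynomial in $n$, then so is the other.
\end{corollary}
\begin{proof}
The Dirichlet form of $q^\circ$ is $\frac1n\sum_v\cE_v$. By Lemma~\ref{lem:dir} the two relaxation times are
within a factor $n$ of each other, so both are at most $3nT$. Apply Theorem~\ref{thm:upper}.
\end{proof}

\section{Mixing Time of Glauber Dynamics on a Counter Graph}\label{sec:counter}

We first describe the mechanism informally. The graph contains a binary counter, whose stationary weight
grows with its value, and a clock that advances it. The chain cannot mix until the counter has run to its end.
The graph also contains a flag with three values $f_0,f_1,f_2$, which is periodically reset to $f_0$. After a
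reset, $f_0$ may decay into the harmless value $f_1$. If it survives a prescribed number of clock ticks, it may
turn into $f_2$, which halts the counter for a very long time. Parallel updates will accelerate the clock but
will be unable to accelerate the decay. This makes survival, and hence halting, exponentially more frequent.

\subsection{The Counter}

We define a graph $\Gamma$, whose vertices we call \emph{nodes}. Let $d$ be a large integer, let $K=2^d$, and
let $N=2^\ell$ be the power of two in $[d^2,2d^2)$.

For $0\leq j<d$, the multiples of $2^j$ divide $[0,K]$ into points and open intervals. These are the
\emph{cells of level $j$}. Number them $0,1,2,\ldots$ from the left, so that points get even numbers. The
\emph{label} of a cell is its number modulo $16$, and $\bar c$ denotes the closure of the cell $c$.

The nodes of $\Gamma$ are partitioned into $d+2$ cliques: the \emph{digits} $C_0,\ldots,C_{d-1}$, where $C_j$
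has one node for each label occurring at level $j$; the \emph{clock} $U=\{u_0,u_1,u_2,u_3\}$, with indices
modulo $4$; and the \emph{flag} $F=\{f_0,f_1,f_2\}$. There are at most $16d+7$ nodes. The edges between
different cliques are as follows.
\begin{itemize}
\item $a\in C_j$ is adjacent to $a'\in C_{j+1}$ unless they label cells $c,c'$ with $c\subseteq\bar c'$.
\item $u_i$ is adjacent to $a\in C_0$ unless $a$ labels a cell whose closure contains an integer congruent to
$i$ modulo $4$.
\item $f_1$ is adjacent to the node $4$ of $C_\ell$, and $f_2$ to the nodes $0,1,\ldots,8$ of $C_\ell$.
\end{itemize}

An independent set of $\Gamma$ is \emph{full} if it meets all $d+2$ cliques. A \emph{nest} is a sequence
$(X;c_0,\ldots,c_{d-1})$ in which $X$ is an integer, $c_j$ is a cell of level $j$, $X\in\bar c_0$, and
$c_j\subseteq\bar c_{j+1}$ for $j<d-1$.

The closure of the cell numbered $z$ contains, at the next lower level, the cell numbered $2z$ if $z$ is even,
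and the cells numbered $2z-2,\ldots,2z+2$ if $z$ is odd. Their labels are distinct and depend only on $z$
modulo $16$. The same is true of the residues modulo $4$ of the integers in the closure of a cell of level
$0$. Level $d-1$ has only five cells. So, reading from the top down, the digits and the clock of a full set
encode exactly one nest, and every nest is encoded by some full set.

The \emph{zones} of $f_1$ are the components of $[0,K]\setminus\{(8p+2)N:p\in\mathbb Z\}$. The zones of $f_2$
are the intervals $\big((8p+4)N,(8p+8)N\big)$ with $0\leq p<K'$, where $K'=K/(8N)$. The flag $f_0$ is
compatible with every nest. Each of $f_1,f_2$ is compatible with a nest exactly when $c_\ell$ lies in one of
its zones.

The \emph{excess} of a node $a\in C_j$ is $2^j$ if $a\equiv3\pmod4$, is $0$ if $a\equiv1\pmod4$, and is $-1$ if
$a$ is even. The excess of an independent set is the sum over its digit nodes, and lies in $[-d,K-1]$. For
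$0\leq x<K$, let $\langle x\rangle$ denote the digits of the cells that contain $(x,x+1)$. Their excess is $x$.

A \emph{move} replaces one node of an independent set by another node of the same clique, keeping the set
independent. In a full set, the flag is called \emph{slow} and the digits are called \emph{fast}. The clock is
slow if the flag is $f_0$, and fast otherwise. A \emph{class} is a connected component of the full sets under
moves of fast nodes. Its \emph{position} is the largest excess of a member, and the members attaining it are
its \emph{peaks}. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:comb}
(a) For $0\leq X\leq K$, the full sets with flag $f_0$ and integer $X$ form a class $\sS_X$. Its position is
$x=\min\{X,K-1\}$. It has one peak, whose digits are $\langle x\rangle$.\\
(b) For each zone $J$ of $f_1$ or $f_2$, the full sets with that flag and $c_\ell\subseteq J$ form a class.
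If $x+1$ is the right endpoint of $J$, its position is $x$. It has two peaks, with digits $\langle x\rangle$
and $X\in\{x,x+1\}$.\\
(c) Every independent set of $\Gamma$ can be turned into a full set with flag $f_2$ by insertions and moves,
none of which removes $f_2$.
\end{lemma}

We call $\sS_{(8p+2)N}$ the $p$-th \emph{gate}. The class $\sT_p$ of the $p$-th zone of $f_2$ is the $p$-th
\emph{trap}, and $\sT_{K'-1}$ is the \emph{final} trap.

\subsection{The Graph and Its Fugacities}

Fix positive integers $M_u$ and $M_f$, one of which is $1$, and let $M=M_uM_f$. The graph $G$ is obtained from
$\Gamma$ by replacing each node $a$ with an independent set $B_a$ of \emph{twins}, and each edge with a
complete bipartite graph. We take $|B_a|=M_u$ for the clock nodes, $|B_a|=M_f$ for $f_0$ and $f_1$, and
$|B_a|=1$ for all other nodes. As before, $n=|V|$. The \emph{shadow} of a configuration is the set of nodes of
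which it contains a twin. We identify an independent set of $\Gamma$ with the configuration made of all its
twins.

Put
$$D=2KM,\quad A=6MD,\quad H_0=A+D,\quad H_1=A+2D,\quad H_2=A+4D.$$
Any two excesses differ by less than $D$. A digit node has \emph{weight} $A$ plus its excess, a clock node has
weight $H_0$, and $f_i$ has weight $H_i$. The weight of a node is shared equally by its twins, so each vertex
of $G$ has an integer weight of at least $D$. Let $W(\sigma)$ be the total weight of $\sigma$.

Let $L=2^{c_0n}$, where $c_0$ is a sufficiently large absolute constant. A vertex of weight $w$ gets fugacity
$L^w$, except that the fugacity of one twin of $f_0$ is multiplied by a parameter $\kappa\in[n^{-2},n^2]$. Thus
$Z\pi(\sigma)$ is $L^{W(\sigma)}$ or $\kappa L^{W(\sigma)}$. We write $\epsilon$ for any quantity of absolute
value at most $2^{O(n)}/L$, where the implied constant is absolute; in particular it depends neither on $c_0$
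nor on the scheduler. ``With high probability'' (w.h.p.) means with probability $1-\epsilon$.

The scheduler enters through the numbers
$$\alpha_a=\Pr(\bm\cap B_a\neq\emptyset).$$
We have $\alpha_a\geq1/n$. Since $\bm$ is independent,
\begin{equation}\label{eq:clique}
\sum_{a\in U}\alpha_a\leq1,\qquad\sum_{a\in F}\alpha_a\leq1.
\end{equation}

A \emph{path} is a sequence of configurations, each differing from the previous one at a single vertex. Its
\emph{floor} is the least weight along it. We realize a move as a path by deleting the twins of the old node
and then adding those of the new one.

\begin{lemma}\label{lem:floor}
Let $w$ be an integer.\\
(a) If a path of floor at least $w$ leads from $\sigma$ to $\cA$, then w.h.p.\ the chain started at $\sigma$
visits no configuration of weight less than $w$ before $\tau_{\cA}$.\\
(b) If from every $\eta$ a path of floor at least $W(\eta)-w$ leads to $\cA$, then
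$\max_\sigma\mathbb E_\sigma\tau_{\cA}\leq2^{O(n)}L^w$.
\end{lemma}
\begin{proof}
Take a path from $\sigma$ to $\cA$ without repetitions, and let $\pi_*$ be the least value of $\pi$ on it.
Every $p_v$ is at least $1/2$. By Lemma~\ref{lem:dir}, a function with $\cE(g)\leq1$ changes by at most
$\sqrt{2n/\pi_*}$ in each of the at most $2^n$ steps. Hence $R(\sigma,\cA)\leq2n4^n/\pi_*$. For (a), sum
$\cG_{\cA}(\sigma,\eta)\leq\pi(\eta)R(\sigma,\cA)$ over all $\eta$ of weight at most $w-1$. For (b), sum
$\cG_{\cA}(\sigma,\eta)\leq\pi(\eta)R(\eta,\cA)$ over all $\eta$.
\end{proof}

\subsection{Reduction to a Chain on the Classes}

Let $\sC$ be a class with flag $f_i$. All its members have the same slow nodes, each of weight $H_i$. An
\emph{exit} of $\sC$ is a peak with one slow node deleted. By Lemma~\ref{lem:comb} there are exactly two
exits. They have the same weight, which we denote by $w(\sC)$. The \emph{well} of $\sC$ consists of the
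configurations whose shadow is a member of $\sC$, or a member of $\sC$ with one fast node deleted. A
configuration \emph{represents} $\sC$ if its shadow is in $\sC$ and its weight exceeds $w(\sC)$. Every member
of $\sC$ represents $\sC$.

\begin{lemma}\label{lem:well}
Fix a peak $y$ of $\sC$, and start the chain from a configuration that represents $\sC$.\\
(a) W.h.p.\ the chain visits $y$ before leaving the well, and the first configuration outside the well is an
exit.\\
(b) From an exit $\xi$, w.h.p.\ the next different configuration represents the class of $\xi\cup\{b\}$, for
some node $b$ that can be inserted into $\xi$. Up to an error $\epsilon$, the probability of $b$ is
proportional to $\alpha_b$.\\
(c) Up to an error $\epsilon$, the probability of leaving the well at the exit $\xi$ is proportional to
$\pi(\xi)\alpha_a$, where $a$ is the slow node missing from $\xi$.
\end{lemma}
\begin{proof}
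(a) We first claim that if the chain steps from $\sigma$ in the well to $\eta$ outside it, then
$W(\eta)\leq w(\sC)$, with equality only if $\eta$ is an exit. By (\ref{eq:union}), the shadow of
$\sigma\cup\eta$ is an independent set containing the shadow of $\sigma$. By the definition of a class, it is
therefore contained in a member $\gamma$ of $\sC$. The shadow of $\eta$ lacks either a slow node of $\gamma$
or two fast nodes of $\gamma$. In the first case $W(\eta)\leq W(\gamma)-H_i\leq w(\sC)$, and equality forces
$\eta$ to be an exit. In the second case $W(\eta)<w(\sC)$, because $2(A-1)>H_2$. This proves the claim.

From the starting configuration, add the missing twins and then go to $y$ by moves of fast nodes. Apart from
its excess, a fast node weighs at most $H_i-D$. Since excesses differ by less than $D$, this path has floor
greater than $w(\sC)$. By Lemma~\ref{lem:floor}(a) and the claim, w.h.p.\ the chain reaches $y$ without
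leaving the well. From $y$, a path of floor $w(\sC)$ leads to the set of exits. So w.h.p.\ the first
configuration outside the well has weight at least $w(\sC)$, and by the claim it is an exit.

(b) The vacant vertices of $\xi$ with no occupied neighbor are the twins of the insertable nodes. These nodes
lie in one clique, so $\bm$ meets $B_b$ for at most one of them. In a given slot, w.h.p.\ every updated vertex
with no occupied neighbor ends up occupied. So the chain steps to a configuration $\xi\cup(\bm\cap B_b)\neq\xi$
with probability $\alpha_b+\epsilon$ for each insertable $b$, and changes in any other way with probability
$\epsilon$. As $\alpha_b\geq1/n$, conditioning on a change gives the stated probabilities. Finally, $b$ is slow
in the class $\sC'$ of $\xi\cup\{b\}$, so $W(\xi)>w(\sC')-D$. Each twin weighs at least $D$, so the new
configuration represents $\sC'$.

(c) Let $\beta(\xi)$ be the probability that the chain started at $y$ leaves the well at $\xi$ before returning
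to $y$. The law of the first configuration outside the well is proportional to $\beta$, and by (a) it gives
mass $1-\epsilon$ to the two exits. Reversing trajectories,
$$\pi(y)\beta(\xi)=\pi(\xi)\,{\Pr}_\xi(\mbox{the chain is in the well from time $1$ until it hits }y).$$
The only node $b$ with $\xi\cup\{b\}\in\sC$ is $a$. By (a) and the one-step probabilities found in (b), the
last probability is $\alpha_a+\epsilon=\alpha_a(1+\epsilon)$.
\end{proof}

The \emph{reduced chain} is the Markov chain on the classes that chooses an exit as in (c) and then a node as
in (b), with no errors. Explicitly, from a class of position $x$ it proceeds as follows.
\begin{itemize}
\item From $\sS_X$ it deletes the clock or the flag of the peak, with odds $\kappa\alpha_{u_X}:\alpha_{f_0}$.
From the class of a zone it deletes the flag of one of the two peaks, each with probability $1/2$.
\item If the clock was deleted, it inserts $u_x$ or $u_{x+1}$. If the flag was deleted, it inserts $f_0$ or a
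flag that has a zone containing $(x,x+1)$. The probabilities are proportional to $\alpha$.
\end{itemize}
By (\ref{eq:clique}), each insertable node is chosen with probability at least $1/n$. So every nonzero
transition probability is at least $\delta=1/(2n^4)$.

With $\phi(z,z')=zz'/(z+z')$, define
\begin{equation}\label{eq:s}
\rho_i(q)=\frac{\phi(\alpha_{f_0},\alpha_{f_1})}{\kappa\,\phi(\alpha_{u_i},\alpha_{u_{i+1}})},\qquad
s=s(q)=\prod_{i=0}^3\big(1+\rho_i(q)\big)^{-N/2}.
\end{equation}

\begin{lemma}\label{lem:red}
(a) From any class, the reduced chain reaches the final trap after at most $K/\delta$ steps on average. Before
that, it makes at most $n(1+K's)$ visits to the other traps on average.\\
(b) From the $0$-th gate, the number of different traps visited before the final one stochastically dominates
a binomial variable with parameters $K'-1$ and $\delta s$.
\end{lemma}
\begin{proof}
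From a class of position $x$, the next class is $\sS_x$, $\sS_{x+1}$, or the class of a zone containing
$(x,x+1)$. So the position never decreases. A step to $\sS_{x+1}$ is possible if $x<K-1$, and a step to the
final trap is possible if $x=K-1$. This gives the bound $K/\delta$. No zone contains the point $(8p+2)N$, so a
chain whose position is below $(8p+2)N$ must pass through the $p$-th gate.

Let $(8p+2)N\leq X<(8p+4)N$. From $\sS_X$ the chain stays put, or goes to $\sS_{X+1}$, or goes to the class
$\mathsf J_p$ of the zone of $f_1$ with left endpoint $(8p+2)N$. The last two have odds $1:\rho_{X\bmod 4}$.
Hence from the $p$-th gate the chain reaches $\sS_{(8p+4)N}$ before $\mathsf J_p$ with probability exactly $s$.
From there it steps to $\sT_p$ with probability at least $\delta$. The strong Markov property at the gates
gives (b).

Let $p<K'-1$. The position of $\mathsf J_p$ exceeds that of $\sT_p$. So $\sT_p$ is visited with probability at
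most $s$, unless the initial position lies in $[(8p+2)N,(8p+8)N)$, which holds for at most one $p$. Each visit
to $\sT_p$ is followed by $\mathsf J_p$ with probability at least $1/n$. So a trap that is visited is visited
at most $n$ times on average. This completes (a).
\end{proof}

We can now determine the mixing time, for all schedulers at once, in terms of the single number $s(q)$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for every scheduler $q$ on $G$,
$$\big(n^{-c}Ks(q)-1\big)L^{H_2}\ \leq\ \Tm(q)\ \leq\ n^c\big(1+Ks(q)\big)L^{H_2}.$$
\end{theorem}
\begin{proof}
Start from a configuration that represents a class. Applying Lemma~\ref{lem:well} repeatedly, we couple the
dynamics with the reduced chain, up to and including the first visit to the final trap. While the coupling
holds, each visit of the reduced chain to a class corresponds to a stay in its well. The stay includes a
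prescribed peak and ends at an exit, where the dynamics waits until the next stay begins. Each step of the
coupling fails with probability $\epsilon$, and the expected number of steps is at most
$1+K/\delta=2^{O(n)}$. So the whole coupling succeeds w.h.p.

\emph{Lower bound.} Let $\mu=(K'-1)\delta s\geq n^{-O(1)}Ks$. If $\mu<100$, the bound is trivial for a suitable
$c$, so assume $\mu\geq100$. Start at the peak of the $0$-th gate. By Lemma~\ref{lem:red}(b) and Chebyshev's
inequality, with probability at least $0.96$ the reduced chain visits at least $\mu/2$ traps before the final
one. Each of these visits ends with a deletion of the vertex $f_2$.

In any slot, $f_2$ is deleted with probability at most $L^{-H_2}$. So for $t\leq\mu L^{H_2}/20$, the
probability of $\mu/2$ or more deletions by time $t$ is at most $0.1$. The dynamics is therefore at a peak of
the final trap at time $t$ with probability at most $0.14+\epsilon$. These two peaks are the only
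configurations of maximum weight, so together they have stationary probability $1-\epsilon$. Hence
$\Tm\geq\mu L^{H_2}/20$.

\emph{Upper bound.} Let $\cA$ be the set of full sets with flag $f_2$. From any $\eta$, add the missing twins
and follow Lemma~\ref{lem:comb}(c) to $\cA$. At each moment at most one of the initially occupied cliques is in
the middle of a move, and $f_2$ is never removed. Apart from the excess, the weight lost is at most $H_1$ if
that clique is the flag, and at most $H_0+(H_1-H_0)$ otherwise. So the floor is at least $W(\eta)-H_1-D$. Since
$H_1+D<H_2$, Lemma~\ref{lem:floor}(b) gives $\max_\sigma\mathbb E_\sigma\tau_{\cA}\leq L^{H_2}$.

Start anywhere and let $\tau_0=\tau_{\cA}$. Let $\tau_{i+1}$ be the first visit to $\cA$ after the first
deletion of $f_2$ that follows $\tau_i$. The mean waiting time for that deletion is
$(1+L^{H_2})/q_{f_2}\leq2nL^{H_2}$. Hence $\mathbb E\tau_i\leq3n(i+1)L^{H_2}$.

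Begin the coupling at time $\tau_0$, and fix a peak $y$ of the final trap. If the coupling succeeds, the
$(i+1)$-th stay in the well of a trap contains $\tau_i$ and ends before $\tau_{i+1}$. Let
$r=\lceil8n(1+K's)\rceil$. By Lemma~\ref{lem:red}(a) and Markov's inequality, $\tau_y\leq\tau_{r+1}$ with
probability at least $7/8-\epsilon$. Using Markov's inequality again, $\tau_y\leq24n(r+2)L^{H_2}$ with
probability at least $1/2$. This holds from every start, so
$\max_\sigma\mathbb E_\sigma\tau_y\leq48n(r+2)L^{H_2}$. Lemma~\ref{lem:hit}(b) finishes the proof.
\end{proof}

\subsection{Exponential Slowdown and Speedup}

Different choices of $M_u$, $M_f$ and $\kappa$ give three separations. In each of them $n=\Theta(d)$ and $d$ is
large. Let $\rho_*=(d\ln2)/(2N)$, so that $2d\leq1/\rho_*\leq6d\leq n$. Since $N\geq d^2$, for $\theta\geq0$,
$$(1+\rho_*)^{-2N}\leq e^{-2N\rho_*+N\rho_*^2}\leq2/K,\qquad(1+\theta\rho_*)^{-2N}\geq K^{-\theta}.$$
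Suppose that $s(q')\leq(1+\rho_*)^{-2N}$, and that $\rho_i(q)\leq\theta\rho_*$ for all $i$, with
$\theta\leq3/4$. Then Theorem~\ref{thm:main} yields
\begin{equation}\label{eq:ratio}
\Tm(q)\ \geq\ n^{-O(1)}\,2^{(1-\theta)d}\;\Tm(q').
\end{equation}
For the single-site dynamics, $\alpha_a=|B_a|/n$ and so $\rho_i(q^\circ)=M_f/(\kappa M_u)$. We will also use
$\frac12\min\{z,z'\}\leq\phi(z,z')\leq\frac14(z+z')$.

The graph $G$ is $32$-colorable. Use one palette of $16$ colors for the digits of even level and another for
those of odd level. Color $U$ from the palette not used by $C_0$, color $F$ from the palette not used by
$C_\ell$, and give twins the color of their node.

\begin{corollary}\label{cor:slow}
There are $32$-colorable graphs with $n$ arbitrarily large, and fugacities, such that every $2$-parallel
scheduler $q$ satisfies
$$\Tm(q)\geq2^{n/200}\,\Tm(q^\circ).$$
\end{corollary}
\begin{proof}
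Choose $M_u=1$, $M_f=16d+7$ and $\kappa=M_f/\rho_*$. Then $n\leq3M_f=48d+21$ and $\rho_i(q^\circ)=\rho_*$. Let
$q$ be $k$-parallel with $k\geq2$. Then $\phi(\alpha_{u_i},\alpha_{u_{i+1}})\geq k/(2n)$, while
$\phi(\alpha_{f_0},\alpha_{f_1})\leq1/4$ by (\ref{eq:clique}). So
$\rho_i(q)\leq n/(2k\kappa)\leq\frac3{2k}\rho_*$, and (\ref{eq:ratio}) gives
\begin{equation}\label{eq:k}
\Tm(q)\geq n^{-O(1)}\,2^{(1-\frac3{2k})d}\;\Tm(q^\circ).
\end{equation}
The exponent is at least $d/4\geq(n-21)/192$.
\end{proof}

\begin{example}
Choose a vertex uniformly at random, as in the single-site dynamics, and update it together with the rest of
its color class. Every color is used at least twice, so this scheduler is $2$-parallel. Thus adding extra
updates to Glauber dynamics can multiply its mixing time by $2^{\Omega(n)}$. The proof above needs
$q_v\geq k/n$ only at the four clock vertices, which have bounded degree. So the conclusion also holds for
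every scheduler with $q_v=1/(\deg v+1)$, the choice considered in \cite{LNS,FSY}.
\end{example}

\begin{remark}
In Corollary~\ref{cor:slow}, $\log\Tm(q^\circ)=O(H_2\log L)=n^{O(1)}2^d$. The scheduler that updates a
uniformly chosen color class is $(n/32)$-parallel. By (\ref{eq:k}), it is slower than $q^\circ$ by a factor of
at least $n^{-O(1)}\log\Tm(q^\circ)$. So the logarithmic bound of Corollary~\ref{cor:upper} is attained up to a
polynomial in $n$.
\end{remark}

\begin{corollary}\label{cor:fast}
There are $32$-colorable graphs with $n$ arbitrarily large, and fugacities, such that every $2$-parallel
scheduler $q$ satisfies
$$\Tm(q)\leq2^{-n/200}\,\Tm(q^\circ).$$
\end{corollary}
\begin{proof}
Choose $M_f=1$, $M_u=8d+4$ and $\kappa=8/(n\rho_*)$. Then $n\leq48d+19\leq6M_u$, so
$\rho_i(q^\circ)\leq\frac34\rho_*$. For a $2$-parallel $q$ we have $\phi(\alpha_{f_0},\alpha_{f_1})\geq1/n$. By
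(\ref{eq:clique}), the four numbers $\phi(\alpha_{u_i},\alpha_{u_{i+1}})$ have average at most $1/8$. The
function $z\mapsto\ln(1+1/(n\kappa z))$ is convex and decreasing, so the average of $\ln(1+\rho_i(q))$ is at
least $\ln(1+\rho_*)$. Thus $s(q)\leq(1+\rho_*)^{-2N}$. Apply (\ref{eq:ratio}) with $q^\circ$ as the slower
scheduler and $\theta=3/4$.
\end{proof}

The bounds of \cite{LNS} depend on the scheduler only through the marginals $q_v$. The mixing time itself is
far from being determined by them, even when the degrees are bounded.

\begin{corollary}\label{cor:bounded}
There are graphs of maximum degree at most $50$ with $n$ arbitrarily large, fugacities, and schedulers $q,q'$
with $q_v=q'_v=1/32$ for all $v$, such that
$$\Tm(q)\geq2^{n/33}\max\{\Tm(q'),\Tm(q^\circ)\}.$$
\end{corollary}
\begin{proof}
Choose $M_u=1$, $M_f=2$ and $\kappa=2/\rho_*$. Then $n\leq16d+9$, and no degree exceeds $15+32+3$. Let $q$
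update a uniformly chosen class of the coloring above. Let $q'$ do the same after the five flag vertices have
been given five different colors from their palette. Then $\rho_i(q')=\rho_i(q^\circ)=\rho_*$ and
$\rho_i(q)=\rho_*/2$. Apply (\ref{eq:ratio}) with $\theta=1/2$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have compared the mixing times of parallel and single-site Glauber dynamics when the fugacities are
unrestricted. The largest possible ratio is $2^{\Theta(n)}$ in each direction, and an exponential slowdown can
affect all $2$-parallel schedulers at once. On the other hand, the ratio is at most $n^3$ times a logarithm of
the mixing time, so parallel updates never destroy or create polynomial mixing. Our examples use doubly
exponential fugacities, which by (\ref{eq:spec}) and Lemma~\ref{lem:dir} any exponential separation must do.
For bounded fugacities the same two facts limit the ratio to $O(n^2)$, and we have not determined its exact
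order in that case.

\appendix

\section{Proof of Lemma~\ref{lem:comb}}

Put $c_d=(0,K)$.

\emph{A move of a digit or of the clock changes one entry of the nest.} This is clear for the clock. Suppose
that the encodings of two nests differ only in $C_j$. Their cells above level $j$ agree. If $j\geq1$, their
cells of level $j-1$ have the same label and both lie in $\bar c_{j+1}$, which consists of at most nine
consecutive cells of that level. So these cells are equal, and then so are all lower entries. If $j=0$, the two
integers are congruent modulo $4$ and lie in $\bar c_1$, so they are equal. Conversely, two nests that differ
in one entry are related by a move, provided both are compatible with the flag.

\emph{Connectivity.} Let $0\leq x<K$ and $X\in\{x,x+1\}$. Let $[x,X,0]$ be the nest with integer $X$ and digits
$\langle x\rangle$. For $1\leq i\leq d$ with $2^{i-1}\mid X$, let $[x,X,i]$ be obtained from it by replacing
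$c_0,\ldots,c_{i-1}$ with the point $X$. The nests $[x,X,i]$ and $[x,X,i-1]$ differ in one cell. The excess of
$[x,X,i]$ is $x$ if $i=0$, and is less than $x$ otherwise.

Every nest has this form. Indeed, if a cell of a nest is a point, then all lower cells and $X$ equal that
point. If $c_i$ is the lowest cell that is an interval, take for $(x,x+1)$ a unit interval in $c_i$ with
endpoint $X$.

Let $J$ be a zone or the whole of $[0,K]$, and call a nest a \emph{$J$-nest} if $c_\ell\subseteq J$. The set
$J$ is an interval, is a union of cells of level $\ell$, and is relatively open in $[0,K]$. So if $[x,X,i]$ is
a $J$-nest, then $(x,x+1)\subseteq J$, and $[x,X,i']$ is a $J$-nest for all $i'\leq i$. If $(X-1,X)$ and
$(X,X+1)$ both lie in $J$, let $i$ be the least integer with $2^i\nmid X$. Then $[X-1,X,i]=[X,X,i]$, and this
is a $J$-nest. Hence digit moves connect all $J$-nests with the same $X$, through $J$-nests. Together with the
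clock moves between $[x,x,0]$ and $[x,x+1,0]$, they connect all $J$-nests.

\emph{Parts (a) and (b).} Digit moves preserve $X$, so taking $J=[0,K]$ shows that $\sS_X$ is a class. A move
of $c_\ell$ keeps it inside $\bar c_{\ell+1}$. Two zones of the same flag are separated by a multiple of $2N$
that belongs to neither, and such a point is not interior to $\bar c_{\ell+1}$. So no fast move changes the
zone, and each zone gives one class. The positions and the peaks follow from the values of the excess found
above.

\emph{Part (c).} If the set does not contain $f_2$, first make the flag $f_0$ by an insertion or a move. This
is possible because $f_0$ has no neighbors outside $F$.

Suppose some digit is empty, and let $C_j$ be the highest empty one. We show how to fill it. The digits above
level $j$ encode cells, which we extend downward to a nest $\gamma$. Let $a$ be the node of the set in
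$C_{j-1}$, or in $U$ if $j=0$. If that clique is empty, let $a$ be any of its nodes. We choose a nest $\gamma'$
whose encoding contains $a$, as follows.
\begin{itemize}
\item If the flag is $f_0$ or $j>\ell$, take any such nest. One exists because every cell and every integer of
$[0,K]$ belongs to a nest.
\item If the flag is $f_2$ and $j\leq\ell$, let $J$ be the zone of $f_2$ that contains $c_\ell$, or any zone of
$f_2$ if $j=\ell$. Its closure has length $4N$, so it contains at least $17$ consecutive cells of level $j-1$
(at least four consecutive integers if $j=0$). One of these is encoded by $a$. It belongs to a nest
$\gamma'=[x,X,i]$ with $(x,x+1)\subseteq J$ and $i\leq j$. As $j\leq\ell$, this is a $J$-nest.
\end{itemize}
Join $\gamma$ to $\gamma'$ by a sequence of nests that changes one entry at a time, using only $J$-nests if the
flag is $f_2$ and $j<\ell$. Perform just the changes at levels above $j$. These are legal moves, because $C_j$
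is empty and the flag remains compatible. Then insert the node of $\gamma'$ in $C_j$. It is compatible with the
digit above it, with $a$, and with the flag.

Repeat this until all digits are filled, and then insert a clock node if there is none. If the flag is $f_2$,
we are done. If it is $f_0$, go to the nest $[K-1,K-1,0]$ by moves, and move the flag to $f_2$.
\hfill$\square$

\end{document}
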